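# Solving Noisy Abel-Type Equations of Unknown Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy Abel equation is studied when the index $\alpha\in(0,1)$ of the kernel is unknown. The model is that of Garza, Hall, and Ruymgaart. The design is uniform, the errors are centered with finite variance, and the input is a sine series, antisymmetric about $1/2$, whose coefficients are bounded by $\lambda_k\asymp k^{-\nu}$. The output of every nonzero antisymmetric input turns out to determine $\alpha$. One estimator, which uses neither $\alpha$, $\lambda$, nor the error law, attains the optimal rate for known index, for each $0<\alpha<1$ and $\nu>1/2$. If in addition $\nu>1$, $\lambda$ is nonincreasing, and the errors have a continuously differentiable density with finite Fisher information, then it attains the exact asymptotic minimax risk for known index. Identifiability fails if arbitrarily small departures from antisymmetry are admitted.

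## 1. INTRODUCTION

Recovery of an input from a noisy integral transform is well understood when the operator is given. Donoho [8] obtained optimal rates for fractional integration by a wavelet-vaguelette decomposition. Garza, Hall, and Ruymgaart [13] treated the Abel kernel $(x-y)^{-\alpha}$ in a regression model by transferring the inverse operator to a trigonometric system. Their main result (Theorems 3.1 and 3.2) concerns inputs whose sine coefficients are bounded by $\lambda_k\asymp k^{-\nu}$, $\nu>1$. It states that a series estimator built from $\alpha$ and $\nu$ has mean integrated squared error (MISE) of the optimal order
$$n^{-(2\nu-1)/\{2(1+\nu-\alpha)\}}.$$

Sharper results are available in related models. Cavalier and Tsybakov [4] attained exact minimax constants over ellipsoids, without knowing the smoothness, in Gaussian inverse problems. Efromovich [10] studied efficient recovery of a filtered periodic signal in non-Gaussian noise. The Gaussian minimax risk over hyperrectangles was analyzed by Donoho, Liu, and MacGibbon [9], and exact adaptation by nonlinear blockwise rules was developed by Zhang [22]. In all of this work the operator is known.

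An unknown operator is usually compensated for by further data, such as a noisy copy of the operator [11, 15] or of the input [19]. Without such data, Butucea, Matias, and Pouet [3] recovered the index of a stable noise in density deconvolution. They assumed that the index lies on a grid and that the Fourier transform of the density has a known lower bound, and the resulting rates are logarithmic. Magra and van der Vaart [18] studied efficient inference on a scalar parameter of the operator, such as a location or an attenuation constant. Ashurov and Yamamoto [1] proved uniqueness of the order and a source factor in fractional evolution equations. To our knowledge, minimax recovery for the Abel equation of unknown index has not been obtained before.

The question is raised in [13, Sec. 3]. The authors point out that the composition rule for Abel operators leads to unidentifiability, and they leave open which further restriction on the input would remove it. We show that none is needed. Their sine series are antisymmetric about $1/2$, and this property identifies $\alpha$ unless the input is zero.

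Identifiability alone does not give a risk bound, since the class contains inputs so weak that $\alpha$ cannot be estimated. The main step is an inequality that controls the *product* of the error in the index and the norm of the input (Theorem 2.2). It uses coefficients that vanish at the true index and that the estimator of [13] discards. As a consequence, the rate of [13] holds on the entire class without knowledge of $\alpha$ or $\nu$, and extends to $\nu>1/2$ (Sec. 3). For $\nu>1$, nonincreasing $\lambda$, and the regular error densities of [13, Theorem 3.2], even the minimax constant is preserved (Sec. 4). Antisymmetry cannot be replaced by approximate antisymmetry (Sec. 5). The model and the analytic results are in Section 2.

Several ingredients have precedents. Symmetry is used to estimate a shift in [6], and to separate signal from noise through the Fourier phase in [7]. Identities like (2.5) are familiar from the variational theory of fractional equations [12]. We also use median-of-means comparisons in the spirit of [17], and one-step score corrections with sample splitting as in [2].

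## 2. PRELIMINARIES

We observe $n$ independent copies of $(X,Y)$, where
$$Y=g(X)+\varepsilon,\qquad g(x)=(K_\alpha f)(x):=\frac1{\Gamma(\alpha)}\int_0^x\frac{f(y)}{(x-y)^\alpha}\,dy. \tag{2.1}$$
Here $0<\alpha<1$, $X$ is uniform on $[0,1]$, and $\varepsilon$ is independent of $X$ with mean $0$ and variance $\sigma^2<\infty$. The input belongs to
$$\mathcal H:=\{f\in L^2([0,1]):f(1-x)=-f(x)\}.$$
Put $e_k(x):=\sqrt2\sin 2\pi kx$ and $\gamma_j(x):=\sqrt2\cos\pi jx$. Up to signs, the $e_k$ are the system used in [13]. Both $\{e_k:k\ge1\}$ and $\{\gamma_j:j\text{ odd}\}$ are orthonormal bases of $\mathcal H$. We write
$$f_k:=\langle f,e_k\rangle,\qquad t_N^2:=\sum_{k>N}f_k^2,\qquad L:=\lceil\log n\rceil .$$

Let $J^a$ be the Riemann–Liouville integral on $[0,1]$, with kernel $(x-y)_+^{a-1}/\Gamma(a)$, and let $J_*^a$ be its adjoint. Then $J^aJ^{a'}=J^{a+a'}$ and
$$K_\alpha=c_\beta J^\beta,\qquad \beta:=1-\alpha,\qquad c_b:=\Gamma(b)/\Gamma(1-b).$$
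For a trial value $b\in(0,1)$ of $\beta$, put $\delta:=\beta-b$ and
$$u_{j,b}:=(\pi j)^{1-b}J_*^{1-b}\gamma_j,\qquad \mu_j(b):=E\,Yu_{j,b}(X)=c_\beta(\pi j)^{1-b}\langle J^{1+\delta}f,\gamma_j\rangle. \tag{2.2}$$
With $a_k(b):=-(2\pi k)^b/c_b$, the even indices give
$$\theta_k(b):=a_k(b)\mu_{2k}(b)=-\frac{c_\beta}{c_b}\langle J^{1+\delta}f,e_k'\rangle. \tag{2.3}$$
Integration by parts yields $\theta_k(\beta)=f_k$, which is the inversion formula of [13]. The odd indices will be used to find $\beta$.

Extend functions on $[0,1]$ by zero, and define
$$\Phi h(\xi):=\int e^{-i\xi x}h(x)\,dx,\qquad (f,h)_s:=\frac1{2\pi}\int|\xi|^{-2s}\,\Phi f\,\overline{\Phi h}\,d\xi,\qquad |h|_s^2:=(h,h)_s.$$

**Lemma 2.1.** *Let $|\delta|<1$. If $f,h\in L^2([0,1])$ have integral zero, then*
$$\langle J^{1+\delta}f,h\rangle=\frac1{2\pi}\int(i\xi)^{-1-\delta}\,\Phi f\,\overline{\Phi h}\,d\xi. \tag{2.4}$$
*If $f,h\in\mathcal H$, then*
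$$\langle J^{1+\delta}f,h\rangle=-\sin(\pi\delta/2)\,(f,h)_{(1+\delta)/2}, \tag{2.5}$$
$$|h|_s^2\le\sum_{j\text{ odd}}(\pi j)^{-2s}\langle h,\gamma_j\rangle^2\le9|h|_s^2,\qquad0\le s\le1. \tag{2.6}$$

**Proof.** For $y>0$, the kernel $t^{\delta}e^{-yt}1_{\{t>0\}}/\Gamma(1+\delta)$ has Fourier transform $(y+i\xi)^{-1-\delta}$. Apply Plancherel's formula and let $y\downarrow0$. Dominated convergence applies because $\Phi f$ and $\Phi h$ are square integrable and are $O(|\xi|)$ at $0$. This gives (2.4).

For $f\in\mathcal H$, the function $ie^{i\xi/2}\Phi f(\xi)$ is real and odd. Hence $\Phi f\,\overline{\Phi h}$ is real and even, and only the real part $-\sin(\pi\delta/2)|\xi|^{-1-\delta}$ of the multiplier contributes. This gives (2.5).

For (2.6) we use the Stein–Weiss theorem [21]. If a linear map has norm at most $A$ between two $L^2$ spaces, and also after weights $w,w'$ are inserted in them, then it has norm at most $A$ for the weights $w^s,(w')^s$, $0\le s\le1$. The left inequality in (2.6) is an equality for $s=0$. It is also an equality for $s=1$, since $|h|_1=\|J^1h\|$ and $J^1\gamma_j=\sqrt2\sin(\pi jx)/(\pi j)$. Interpolation gives it for all $s$.

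Next let $\chi$ equal $1$ on $[0,1]$, vanish outside $[-1,2]$, and be linear in between. Regard a finite sum $v=\sum_{j\ge1} v_j\gamma_j$ as a function on $\mathbb R$. With norms on the right taken over $[0,1]$,
$$|\chi v|_0\le\sqrt3\|v\|,\qquad|\chi v|_{-1}\le\sqrt3\|v'\|+\sqrt2\|v\|\le3\|v'\|.$$
Thus $|\chi v|_{-s}^2\le9\sum(\pi j)^{2s}v_j^2$ by interpolation. Insert $v_j=(\pi j)^{-2s}\langle h,\gamma_j\rangle$, $j\le M$, in $\langle h,v\rangle\le|h|_s|\chi v|_{-s}$, and let $M\to\infty$. ∎

**Theorem 2.1.** *Let $\alpha,\alpha'\in(0,1)$ and $f,h\in\mathcal H$, $f\ne0$. If $K_\alpha f=K_{\alpha'}h$, then $\alpha=\alpha'$ and $f=h$.*

**Proof.** Put $b=1-\alpha'$. Applying $J^{1-b}$ gives $c_\beta J^{1+\delta}f=c_bJ^1h$. Take the inner product with $f$. By (2.5), $\sin(\pi\delta/2)|f|^2_{(1+\delta)/2}=0$. Hence $\delta=0$, and then $J^1f=J^1h$. ∎

The next theorem makes this argument quantitative.

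**Theorem 2.2.** *Let $f\in\mathcal H$ and $0<b<1$. With $C$ depending only on $\beta$, we have*
$$|\mu_j(b)|\le Cj|\delta|\,\|f\|,\qquad j\text{ odd}, \tag{2.7}$$
*and, for every $N\in\mathbb N$,*
$$|\delta|\,(\|f\|-8t_N)\le CN^{(1+\delta)/2}\Big\{\sum_{j\le16N,\ j\text{ odd}}j^{\beta+b-1}\mu_j(b)^2\Big\}^{1/2}. \tag{2.8}$$
*If $n\ge n_0(\beta)$ and $|\delta|\le1/L$, then also*
$$\Big\{\sum_{k\le n}(\theta_k(b)-f_k)^2\Big\}^{1/2}\le CL|\delta|\,\|f\|. \tag{2.9}$$

**Proof.** Put $s=(1+\delta)/2$. Inequality (2.7) follows from (2.2) and (2.5), because $|\cdot|_s\le\|\cdot\|$ on $\mathcal H$.

For (2.8), assume $\delta\neq0$. Let $V$ be the sum in braces, let $M=16N$, and let $h$ be the projection of $f$ onto the span of the $\gamma_j$ with odd $j\le M$. Since $2s+2b-2=\beta+b-1$, relations (2.2), (2.6), and the Cauchy–Schwarz inequality give
$$|\langle J^{1+\delta}f,h\rangle|\le C|h|_sV^{1/2}.$$
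Use this, (2.5), and $|\sin(\pi\delta/2)|\ge|\delta|$ in the identity $|h|_s^2=(f,h)_s-(f-h,h)_s$. The result is
$$|h|_s\le CV^{1/2}/|\delta|+|f-h|_s .$$
By (2.6), $\|h\|\le3(\pi M)^s|h|_s$ and $|f-h|_s\le(\pi M)^{-s}\|f-h\|$. Therefore
$$\|f\|\le CM^sV^{1/2}/|\delta|+4\|f-h\|.$$
The function $w=\sum_{k\le N}f_ke_k$ satisfies $\sum_j(\pi j)^2\langle w,\gamma_j\rangle^2=\|w'\|^2\le(2\pi N)^2\|f\|^2$. Consequently
$$\|f-h\|\le t_N+\|w'\|/(\pi M)\le t_N+\|f\|/8,$$
and (2.8) follows.

For (2.9), take any $h=\sum_{k\le n}h_ke_k$ of norm $1$. By (2.3), and (2.4) applied to $f$ and $h'$,
$$\sum_{k\le n}h_k(\theta_k(b)-f_k)=\frac1{2\pi}\int m(\xi)\,\Phi f\,\overline{\Phi h}\,d\xi,\qquad m(\xi):=\frac{c_\beta}{c_b}(i\xi)^{-\delta}-1.$$
We have $|m(\xi)|\le C|\delta|(1+|\log|\xi||)\exp(|\delta\log|\xi||)$. For $|\delta|\le1/L\le1/4$, this is at most $C|\delta||\xi|^{-1/3}$ on $|\xi|\le1$, and at most $C|\delta|L(1+|\xi|/n)$ elsewhere. Since $|\Phi h|\le1$ and $\|h'\|\le2\pi n$, we obtain $\int|m\Phi h|^2\le C\delta^2L^2$. Now apply the Cauchy–Schwarz inequality and take the supremum over $h$. ∎

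**Lemma 2.2.** *For $0<b<1$ and $j\ge1$,*
$$|u_{j,b}|\le6,\qquad\big|\,\|u_{j,b}\|-1\big|\le6j^{-b/4}. \tag{2.10}$$
*The functions $w_k:=(2\pi k)^\beta J^\beta e_k$ satisfy $|w_k|\le6$ and $\|w_k\|\to1$. If $\|f\|\le B$, there is $C=C(\beta,\sigma,B)$ such that*
$$E\Big\{Y\sum_{j\le M}z_ju_{j,b}(X)\Big\}^2\le CM^{1-b/C}|z|^2,\qquad z\in\mathbb R^M. \tag{2.11}$$

**Proof.** For $0<a<1$ we have $\int_0^\infty t^{a-1}e^{it}dt=\Gamma(a)e^{i\pi a/2}$. The integral over $(y,\infty)$ has modulus at most $2y^{a-1}$, and that over $(0,y)$ at most $y^a/a$. Hence, for $\omega>0$ and real $\vartheta$,
$$\omega^aJ_*^a[\cos(\omega\,\cdot+\vartheta)](x)=\cos(\omega x+\vartheta+\pi a/2)+R(x),$$
where $|R(x)|\le3\min\{1,(\omega(1-x))^{a-1}\}$. In particular,
$$\|R\|^2\le9\int_0^1(\omega t)^{-(1-a)/2}dt\le18\,\omega^{-(1-a)/2}.$$
Taking $a=1-b$ proves (2.10). Taking $a=\beta$ and reflecting the interval proves the assertions on $w_k$.

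Let $|z|=1$ and $w=\sum z_ju_{j,b}$. The shifted cosines contribute at most $2$ to $\|w\|$, and the remainders at most $(36\sum_{j\le M}j^{-b/2})^{1/2}$. Thus $\|w^2\|_1\le CM^{1-b/2}$, while $\|w^2\|_\infty\le36M$. By Young's inequality, $\|g\|_q\le C$ for some $q=q(\beta)>2$. Hölder's inequality gives
$$\int(g^2+\sigma^2)w^2\le C\|w^2\|_\infty^{2/q}\|w^2\|_1^{1-2/q},$$
which proves (2.11). ∎

## 3. OPTIMAL ERROR RATE WHEN THE INDEX IS UNKNOWN

The smoothness classes of [13] are
$$\mathcal F_\lambda:=\{f\in\mathcal H:|f_k|\le\lambda_k\text{ for all }k\},\qquad0<\lambda_k\asymp k^{-\nu}. \tag{3.1}$$
We allow any $\nu>1/2$ and write
$$N_*:=n^{1/(2\nu+2\beta)},\qquad r_n:=N_*^{1-2\nu}=N_*^{1+2\beta}/n,\qquad v_N^2:=N^{1+2\beta}/n.$$

To construct the estimator, put $p:=\lfloor n/L^3\rfloor$ and split the sample into three parts. Part I consists of $2L^2$ groups of size $p$, and Part III of $L^2$ such groups. Part II contains the remaining $n'\sim n$ observations. For the finitely many $n$ for which the construction is impossible, set $\hat f=0$.

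*Step 1: the index.* Define
$$M_0:=\lceil\exp(L^{3/4})\rceil,\qquad G:=n^{-2}\mathbb Z\cap[L^{-1/4},1),\qquad q_M:=M/(nL^8).$$
For $b\in G$ and integers $M_0\le M\le n$, average the vector $(Yu_{j,b}(X))_{j\le M,\ j\text{ odd}}$ over each group of Part I. Pair the groups, and take the inner product of the two averages in each pair. Let $\hat Q_M(b)$ be the median of these $L^2$ numbers, each of which has expectation
$$Q_M(b):=\sum_{j\le M,\ j\text{ odd}}\mu_j(b)^2.$$
Put
$$\hat G:=\{b\in G:\hat Q_M(b)\le q_M\text{ for all }M_0\le M\le n\}.$$
If $\hat G$ is empty or has diameter greater than $L^{-2}$, stop and set $\hat f=0$. Otherwise put $\hat b:=\min\hat G$, and abbreviate $\hat a_k:=a_k(\hat b)$ and $\hat u_k:=u_{2k,\hat b}$.

*Step 2: candidate coefficients.* The first two candidate sequences are $0$ and the estimator of [13] at the estimated index,
$$\frac{\hat a_k}{n'}\sum_{i\in\mathrm{II}}Y_i\hat u_k(X_i). \tag{3.2}$$
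The other candidates are needed only for the exact constant. Divide $[0,1]$ into $H:=\lceil\sqrt n/L^2\rceil$ equal bins. On each bin let $\tilde g$ be $H$ times the Part I average of $Y1\{X\in\text{bin}\}$. Fix a sequence $\mathcal D$ in $C_c^\infty(\mathbb R)$ that is uniformly dense in $C_0(\mathbb R)$. For $\phi,d$ among its first $n$ members and $\ell,\ell'\in n^{-1}\mathbb Z\cap[-n,n]$, include the candidate
$$\frac{\hat a_k}{\sqrt n}\,d(\sqrt n\,W_k),\qquad W_k:=\langle\tilde g,\hat u_k\rangle+\frac1{n'}\sum_{i\in\mathrm{II}}\{\ell\phi(Y_i-\tilde g(X_i))-\ell'\}\hat u_k(X_i). \tag{3.3}$$
There are $O(n^6)$ candidates, which we list in a fixed order.

*Step 3: selection.* Put $M_i:=\min\{n,M_{i-1}+\lceil M_{i-1}/L\rceil\}$, and divide $\{1,\dots,n\}$ into consecutive blocks with right endpoints $M_0,M_1,\dots$. Restrict the candidates to the block ending at $M_i$, and let
$$\eta_i^2:=M_i^{1+2\hat b}/(nL^6).$$
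For a vector $z$ on this block, let $\hat m(z)$ be the median of the Part III group averages of $Y\sum_kz_k\hat a_k\hat u_k(X)$. Put
$$D(v,w):=|v|^2-|w|^2-2\hat m(v-w).$$
Take the first candidate $v$ such that $D(v,w)\le2\eta_i|v-w|$ for all candidates $w$. Retain it if $D(v,0)\le-2\eta_i|v|$. Otherwise, or if no such $v$ exists, use $0$ on the block.

Finally, $\hat f$ is the sine polynomial with the selected coefficients, projected onto the ball of radius $n$ in $\mathcal H$. It depends on the data alone.

**Theorem 3.1.** *Fix $0<\alpha<1$, a centered error law with finite variance, $B<\infty$, and $0<\zeta<1/2$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and all $f\in\mathcal H$ with $\|f\|\le B$,*
$$E\|\hat f-f\|^2\le C\min_{n^\zeta\le N\le n^{1-\zeta}}\Big\{\frac{N^{3-2\alpha}}n+\sum_{k>N}f_k^2\Big\}. \tag{3.4}$$
*In particular, for every $\lambda$ as in (3.1) with $\nu>1/2$,*
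$$\sup_{f\in\mathcal F_\lambda}E\|\hat f-f\|^2=O\big(n^{-(2\nu-1)/\{2(1+\nu-\alpha)\}}\big). \tag{3.5}$$

The proof rests on two lemmas. In them $n$ is sufficiently large, $n^\zeta\le N\le n^{1-\zeta}$, and all bounds are uniform in $N$ and in $\|f\|\le B$.

We use the following consequence of Hoeffding's inequality. If each of $L^2$ independent variables lies in a given interval with probability at least $3/4$, then their median lies outside it with probability at most $e^{-L^2/8}$. Note also that the factor in (2.11) satisfies
$$M^{1-b/C}\le Me^{-\sqrt L/C},\qquad M\ge M_0,\ b\in G, \tag{3.6}$$
and that $e^{-\sqrt L/C}$ decays faster than every power of $1/L$.

**Lemma 3.1.** *There is an event $\Omega_1$, determined by Part I, with $P(\Omega_1^c)\le n^3e^{-L^2/8}$, on which the following holds. If the procedure stops in Step 1, then $\|f\|\le C(t_N+L^{-2}v_N)$. Otherwise, with $f^\dagger:=\sum_{k\le n}\theta_k(\hat b)e_k$,*
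$$|\hat b-\beta|\le2L^{-2},\qquad\|f^\dagger-f\|\le C(t_N+L^{-2}v_N). \tag{3.7}$$

**Proof.** Let $\mu$ and $\Sigma$ be the mean and covariance matrix of the vector in Step 1. By Lemma 2.2 and (3.6), $\operatorname{tr}\Sigma\le CM$ and $\|\Sigma\|\le CMe^{-\sqrt L/C}$. The inner product of two group averages therefore has variance
$$\frac{2\mu^\top\Sigma\mu}p+\frac{\operatorname{tr}\Sigma^2}{p^2}\le Ce^{-\sqrt L/C}\Big(\frac{Q_MM}p+\frac{M^2}{p^2}\Big)=o\big((Q_M+q_M)^2\big),$$
since $M/p\le2L^{11}q_M$. Let $\Omega_1$ be the event that
$$|\hat Q_M(b)-Q_M(b)|\le\tfrac14\{Q_M(b)+q_M\}\quad\text{for all }b\in G,\ M_0\le M\le n.$$
Chebyshev's inequality, the median bound, and a union bound give the stated probability. From now on we work on $\Omega_1$.

Let $b^*\in G$ be nearest to $\beta$, so that $|b^*-\beta|\le n^{-2}$. By (2.7), $Q_M(b^*)\le CM^3n^{-4}\le q_M/2$. Hence $b^*\in\hat G$.

Every $b\in\hat G$ satisfies $Q_M(b)\le2q_M$ for $M_0\le M\le n$. In the sum in (2.8), the terms $j\le M_0$ therefore contribute at most $2M_0^2/(nL^8)$. Group the other terms into ranges $(y/2,y]$, where $y=16N2^{-i}$, $i\ge0$. Each range contributes at most $4y^{\beta+b}/(nL^8)$. Since $M_0^2\le N^\beta$, the whole sum is at most $CN^{\beta+b}/(nL^8)$. Thus (2.8) yields
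$$|b-\beta|\,(\|f\|-8t_N)\le CL^{-4}v_N\qquad\text{for all }b\in\hat G. \tag{3.8}$$

If the procedure stops, some $b\in\hat G$ has $|b-\beta|>L^{-2}/2$, and (3.8) gives the first assertion. Otherwise $|\hat b-\beta|\le L^{-2}+n^{-2}\le2L^{-2}$, and (2.9) and (3.8) give
$$\|f^\dagger-f\|\le t_n+CL|\hat b-\beta|\,\|f\|\le t_N+C(L^{-1}t_N+L^{-3}v_N).\qquad∎$$

Let $\Omega$ be the part of $\Omega_1$ on which the procedure does not stop. On $\Omega$, (3.7) implies
$$k^{\hat b-\beta}\to1\quad\text{and}\quad\hat a_k/a_k(\beta)\to1,\qquad\text{uniformly in }k\le n. \tag{3.9}$$

**Lemma 3.2.** *Form a sine polynomial $f^\circ$ by using a specified candidate on each block that meets $[1,N]$, and $0$ on the other blocks. Then*
$$\{E\|\hat f-f\|^2\}^{1/2}\le\{E\,1_\Omega\|f^\circ-f\|^2\}^{1/2}+C(t_N+L^{-2}v_N). \tag{3.10}$$

**Proof.** Condition on Parts I and II, and suppose that $\Omega$ occurs. Let $\theta$ be the vector of the $\theta_k(\hat b)$ on block $i$. The group averages defining $\hat m(z)$ have mean $z\cdot\theta$. By (2.11), (3.6), and (3.9), their variance is at most
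$$CM_i^{1+2\hat b}e^{-\sqrt L/C}|z|^2/p=o(\eta_i^2|z|^2).$$
Hence, except with probability $Cn^{13}e^{-L^2/8}$, we have $|\hat m(z)-z\cdot\theta|\le\eta_i|z|$ for all blocks and all differences $z$ of candidates. Writing $\Delta_v:=|v-\theta|$, we then have
$$|D(v,w)-(\Delta_v^2-\Delta_w^2)|\le2\eta_i|v-w|\le2\eta_i(\Delta_v+\Delta_w).$$

A candidate nearest to $\theta$ passes the first test of Step 3. Any $v$ that passes it satisfies $\Delta_v\le\min_w\Delta_w+4\eta_i$. If $v$ is retained, then $\Delta_v\le\Delta_0$. If it is not, then $\Delta_0\le\Delta_v+4\eta_i$. In both cases the selected vector $\hat v$ obeys
$$|\hat v-\theta|\le\min\{|\theta|,\ \min_w|w-\theta|+8\eta_i\}.$$

Use the second bound on the blocks meeting $[1,N]$, and the first on the others. The former blocks have endpoints at most $2N$, growing by factors of at least $1+1/L$. Over these blocks, therefore, $\sum\eta_i^2\le CL^{-5}v_N^2$. The final projection does not increase the distance to $f$, so
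$$\|\hat f-f\|\le\|f^\circ-f\|+2\|f^\dagger-f\|+CL^{-2}v_N.$$
Lemma 3.1 bounds the middle term, and also the loss on $\Omega_1\setminus\Omega$. On the exceptional events the squared loss is at most $(n+B)^2$. Their contribution is $o(1/n)$, and $1/n\le L^{-4}v_N^2$. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.1.** In Lemma 3.2 use (3.2) on all blocks meeting $[1,N]$. Given Part I, on $\Omega$, this coefficient has mean $\theta_k(\hat b)$. Its variance is at most $Ck^{2\beta}/n$ by (2.10) and (3.9). Thus
$$E\,1_\Omega\|f^\circ-f\|^2\le Cv_N^2+E\,1_\Omega\|f^\dagger-f\|^2+t_N^2\le C(v_N^2+t_N^2),$$
which proves (3.4). The class $\mathcal F_\lambda$ is bounded in $\mathcal H$, and $t_N^2\le CN^{1-2\nu}$ on it. Taking $N=\lceil N_*\rceil$ and $\zeta$ small gives (3.5). ∎

**Remark 3.1.** The index itself is recovered at a nearly parametric rate. Fix $f\in\mathcal H\setminus\{0\}$, and apply (3.8) with $N$ a small power of $n$. Since $t_N\to0$, the probability of stopping tends to $0$, and $\hat\alpha:=1-\hat b$ satisfies $\hat\alpha-\alpha=O_P(n^{-1/2+\zeta})$ for every $\zeta>0$. No smoothness of $f$ is needed.

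**Remark 3.2.** The risk bounds here and below are uniform in the input, for each fixed index and error law. The tuning sequences were chosen to simplify the proofs, and no claim is made about moderate sample sizes.

## 4. THE EXACT MINIMAX RISK

Assume now, as in [13, Theorem 3.2], that $\varepsilon$ has a density
$$\psi\in C^1(\mathbb R),\qquad I_\psi:=\int_{\{\psi>0\}}\frac{(\psi')^2}{\psi}<\infty. \tag{4.1}$$
The benchmark is
$$R_n:=\inf_T\sup_{f\in\mathcal F_\lambda}E\|T-f\|^2,$$
where the infimum is over all estimators, including those that use $\alpha$, $\lambda$, and $\psi$.

With $Z$ standard normal, let
$$\rho(\tau,v):=\inf_d\sup_{|x|\le\tau}E\{d(x+\sqrt vZ)-x\}^2,\qquad\tau,v>0,$$
be the minimax risk for a bounded normal mean. It equals the Bayes risk of a finitely supported prior on $[-\tau,\tau]$; see [14, 5, 9]. It is nondecreasing in both arguments and satisfies $\rho(a\tau,a^2v)=a^2\rho(\tau,v)$. Hence it is continuous, and
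$$0<\rho(1,1)\min(\tau^2,v)\le\rho(\tau,v)\le\min(\tau^2,v). \tag{4.2}$$
Put $\sigma_k:=(2\pi k)^\beta/(c_\beta\sqrt n)$ and $\tau_k:=\lambda_k/\sigma_k$, and define
$$S_n:=\sum_{k\ge1}\sigma_k^2\,\rho(\tau_k,1/I_\psi).$$
By (4.2), $S_n\asymp r_n$.

**Theorem 4.1.** *Let $0<\alpha<1$, assume (4.1), and let $\lambda$ in (3.1) be nonincreasing with $\nu>1$. Then the estimator of Section 3 satisfies*
$$\sup_{f\in\mathcal F_\lambda}E\|\hat f-f\|^2\le(1+o(1))S_n.$$

**Proof.** Take $N=\lceil LN_*\rceil$. Since $1+2\beta<3$, we have $t_N^2+L^{-4}v_N^2=o(r_n)$. By (3.7),
$$\|f^\dagger-f\|^2=o(r_n)\quad\text{on }\Omega. \tag{4.3}$$
Fix $0<\kappa<1$. By Lemma 3.2, it suffices to find $f^\circ$ with
$$E\,1_\Omega\|f^\circ-f\|^2\le(1+\kappa)^5S_n+C\kappa r_n+o(r_n). \tag{4.4}$$
In this proof $C$ does not depend on $\kappa$. The $O$ and $o$ terms may depend on $\kappa$, but are uniform in $f\in\mathcal F_\lambda$.

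*Choice of blocks.* Call $k$ central if $\kappa N_*\le k\le N_*/\kappa$. For central $k$, the numbers $\tau_k\asymp(k/N_*)^{-\nu-\beta}$ lie in a fixed compact subset of $(0,\infty)$, and they decrease with $k$. Let $\bar\tau_k$ be the least integer power of $1+\kappa$ that is at least $(1+\kappa)\tau_k$. This is a monotone sequence with values in a fixed finite set. Call a block regular if all its indices are central and $\bar\tau_k$ is constant on it. Only $O(1)$ blocks of central indices fail to be regular, and together they contain $O(N_*/L)$ indices.

On blocks that begin below $\kappa N_*$, use (3.2). By (4.3) and the variance bound in the proof of Theorem 3.1, they contribute at most $C\kappa^{1+2\beta}r_n+o(r_n)$. On the other nonregular blocks, use $0$. Together with the indices $k>n$, these contribute at most $C\kappa^{2\nu-1}r_n+o(r_n)$. Both exponents of $\kappa$ exceed $1$. It remains to treat the regular blocks, where we use (3.3).

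*Choice of candidates.* The family $\mathcal D$ is dense in $L^2$ of every finite Borel measure on $\mathbb R$. The score $-\psi'/\psi$ has mean $0$ and variance $I_\psi$, and $E\phi'(\varepsilon)=-\int\phi\psi'$. By approximating the score in $L^2(\psi)$, we find $\phi\in\mathcal D$ with $E\phi'(\varepsilon)>0$ and
$$0<v:=\frac{\operatorname{var}\phi(\varepsilon)}{\{E\phi'(\varepsilon)\}^2}\le\frac{1+\kappa}{I_\psi}.$$
Choose $\ell$ and $\ell'$ within $1/n$ of $1/E\phi'(\varepsilon)$ and $E\phi(\varepsilon)/E\phi'(\varepsilon)$, respectively.

For each of the finitely many values $\bar\tau$, choose $d\in\mathcal D$ with
$$\sup_{|x|\le\bar\tau}E\{d(x+\sqrt vZ)-x\}^2\le(1+\kappa)\rho(\bar\tau,v). \tag{4.5}$$
To obtain $d$, truncate a nearly minimax rule to $[-\bar\tau,\bar\tau]$. Then approximate it in $L^2$ with respect to the supremum of the $N(x,v)$ densities over $|x|\le\bar\tau$, which is integrable. For large $n$, all these choices are among the candidates.

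*The pilot estimator.* Put $\Delta:=g-\tilde g$. The integrated variance of $\tilde g$ is at most $CHL/n$. Its integrated squared bias is at most
$$H\int_0^{1/H}\!\!\int_0^{1-t}\{g(x+t)-g(x)\}^2dx\,dt\le C\sup_{0\le t\le1/H}\|f(\cdot+t)-f\|_{L^2(\mathbb R)}^2,$$
because on $[0,1]$ the function $g$ is the convolution of $f$ with an integrable kernel. Split the sine series at $H$, and use the derivative of its first part. The right side is then at most
$$C\sum_k\min(1,k^2/H^2)\lambda_k^2\le CH^{1-2\nu'},\qquad\nu':=\min(\nu,5/4)>1.$$
Hence $E\|\Delta\|^2\le Cn^{-1/2}/L$, and the event $\Omega':=\{\|\Delta\|^2\le(nL)^{-1/2}\}$ has probability $1-o(1)$. The rules $d$ are bounded, so on $\Omega$ the loss on the regular blocks is always $O(r_n)$. The contribution of $\Omega\setminus\Omega'$ is therefore $o(r_n)$.

*The regular blocks.* Condition on Part I, and suppose that $\Omega\cap\Omega'$ occurs. A second-order Taylor expansion of $\phi$, together with $|\hat u_k|\le6$, gives
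$$EW_k=\langle\tilde g,\hat u_k\rangle+\langle\Delta,\hat u_k\rangle+O(\|\Delta\|^2+1/n)=\mu_{2k}(\hat b)+o(n^{-1/2}).$$
The summands in $W_k$ are independent and uniformly bounded. Each differs by $o(1)$ in mean square from $\{\phi(\varepsilon)-E\phi(\varepsilon)\}\hat u_k(X)/E\phi'(\varepsilon)$. By (2.10), their variance tends to $v$, uniformly over central $k$. By the Berry–Esseen theorem, the distribution function of $Z_k:=\sqrt n(W_k-EW_k)$ converges to that of $\sqrt vZ$. The convergence is uniform in the argument, in central $k$, and in the conditioning data.

Put $x_k:=\sqrt nf_k/\hat a_k$. By (3.9), $|x_k|\le\bar\tau_k$ for large $n$. Moreover,
$$\sqrt n\,W_k=x_k+Z_k+\sqrt n\,\{\theta_k(\hat b)-f_k\}/\hat a_k+o(1).$$
The rules $d$ are Lipschitz, and $\sum\hat a_k^2/n=O(r_n)$ over central $k$. By (4.3), replacing $\sqrt nW_k$ with $x_k+Z_k$ therefore changes the vector of regular coefficients by $o(r_n^{1/2})$ in norm.

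The functions $z\mapsto\{d(x_k+z)-x_k\}^2$ have uniformly bounded variation. By (4.5) and (3.9), the conditional risk on the regular blocks is thus at most
$$(1+\kappa)\sum_{k\text{ central}}\sigma_k^2\rho(\bar\tau_k,v)+o(r_n).$$
Finally, $\bar\tau_k\le(1+\kappa)^2\tau_k$, so that $\rho(\bar\tau_k,v)\le(1+\kappa)^4\rho(\tau_k,1/I_\psi)$. This proves (4.4). ∎

**Theorem 4.2.** *Let $0<\alpha<1$ and assume (4.1). For every $\lambda$ as in (3.1) with $\nu>1/2$, we have $R_n\ge(1-o(1))S_n$, so that the rate (3.5) is optimal. If moreover $\nu>1$ and $\lambda$ is nonincreasing, then*
$$\sup_{f\in\mathcal F_\lambda}E\|\hat f-f\|^2\sim R_n\sim S_n. \tag{4.6}$$

**Proof.** Fix $\kappa$ and define central indices as before. Note that $K_\alpha(\sigma_kxe_k)=xw_k/\sqrt n$, with $w_k$ as in Lemma 2.2. Consider the estimation of $x$ from $n$ copies of
$$\big(X,\ xw_k(X)/\sqrt n+\varepsilon\big),$$
and let $\rho_{n,k}$ be the supremum of the Bayes risks over finitely supported priors on $[-\tau_k,\tau_k]$. Give the central coefficients of $f$ independent priors, and set the others to zero. Revealing all coefficients except $f_k$ cannot increase the Bayes risk for $f_k$. Hence
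$$R_n\ge\sum_{k\text{ central}}\sigma_k^2\rho_{n,k}. \tag{4.7}$$

We claim that $\rho_{n,k}\ge\rho(\tau_k,1/I_\psi)-o(1)$, uniformly over central $k$. By compactness and the continuity of $\rho$, it suffices to consider subsequences of central indices $k=k(n)$ along which $\tau_k\to\tau\in(0,\infty)$. Take $0<\tau'<\tau$ and a least favorable prior for $\rho(\tau',1/I_\psi)$, with atoms $x_l$ and masses $\pi_l$.

We use the classical local asymptotic normality of regression with a regular location density [16, Chap. II]. It states that, under (4.1), if constants $y_{ni}$ satisfy $\max_i|y_{ni}|\to0$ and $\sum_iy_{ni}^2\to y^2$, then
$$\sum_i\log\frac{\psi(\varepsilon_i-y_{ni})}{\psi(\varepsilon_i)}=-\sum_iy_{ni}\frac{\psi'}{\psi}(\varepsilon_i)-\frac12y^2I_\psi+o_P(1),$$
and the sum on the right is asymptotically $N(0,y^2I_\psi)$. By Lemma 2.2, $|w_k|\le6$ and $n^{-1}\sum_iw_k(X_i)^2\to1$ in probability. We may therefore apply this result conditionally on the design. Under $x=0$, the likelihood ratios $\Lambda_l$ of $x_l$ against $0$ converge jointly in law to $\exp(x_lI_\psi^{1/2}Z-x_l^2I_\psi/2)$.

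For large $n$,
$$\rho_{n,k}\ge E_0\min_{|y|\le\tau'}\sum_l\pi_l(y-x_l)^2\Lambda_l.$$
The minimum is a nonnegative continuous function of $(\Lambda_l)$. Its expectation under the limit law is the Gaussian Bayes risk $\rho(\tau',1/I_\psi)$. The portmanteau theorem, followed by $\tau'\uparrow\tau$, proves the claim.

By (4.2), the noncentral terms of $S_n$ sum to at most $C(\kappa^{1+2\beta}+\kappa^{2\nu-1})r_n$. Insert the claim in (4.7), let $n\to\infty$, and then let $\kappa\downarrow0$. This proves the lower bound, and (4.6) follows from Theorem 4.1. ∎

**Remark 4.1.** For $\lambda_k=Ak^{-\nu}$, $\nu>1$, the sum $S_n$ is a Riemann sum whose tails are controlled by (4.2). All three quantities in (4.6) are then asymptotic to
$$A^2\left\{\frac{(2\pi)^{2(1-\alpha)}\,\Gamma(\alpha)^2}{nA^2I_\psi\,\Gamma(1-\alpha)^2}\right\}^{\frac{2\nu-1}{2(1+\nu-\alpha)}}\int_0^\infty\rho\big(t^{-\nu},t^{2(1-\alpha)}\big)\,dt.$$

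## 5. WHEN ANTISYMMETRY IS RELAXED

For known $\alpha$, the restriction to sine series is treated in [13] as a convenience. For unknown $\alpha$ it carries the information about the index. Given $\eta>0$, consider the larger class
$$\mathcal F_{\lambda,\eta}:=\{h\in L^2([0,1]):|\langle h,1\rangle|\le\eta,\ |\langle h,e_k\rangle|\le\lambda_k,\ |\langle h,\gamma_{2k}\rangle|\le\eta\lambda_k\text{ for all }k\}.$$

**Theorem 5.1.** *Let $0<\alpha<1$, $\eta>0$, and $\lambda$ be as in (3.1). For every $\alpha'>\alpha$ sufficiently close to $\alpha$, there are distinct $f\in\mathcal F_\lambda$ and $h\in\mathcal F_{\lambda,\eta}$ with $K_\alpha f=K_{\alpha'}h$. Thus no estimator is consistent on $\mathcal F_{\lambda,\eta}$ under both indices.*

**Proof.** Fix an integer $m\ge\nu$ and an $(m+1)$-dimensional subspace of $\mathcal H\cap C_c^\infty((0,1))$. On a sufficiently small sphere about $0$ in this subspace, $|f_k|\le\lambda_k/2$ for all $k$. Put $\delta=\alpha'-\alpha$. Choose $f$ on the sphere to satisfy the $m$ linear conditions
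$$(J^\delta f)^{(i)}(1)=0,\qquad0\le i<m,$$
and let $h:=(c_\beta/c_{\beta-\delta})J^\delta f$. Then $K_{\alpha'}h=K_\alpha f$, and Theorem 2.1 shows that $h\ne f$.

The function $h-f$ and its first $m-1$ derivatives vanish at both endpoints. Also $(J^\delta f)^{(m)}=J^\delta f^{(m)}$, and $J^\delta$ converges strongly to the identity as $\delta\downarrow0$. Hence $\|h-f\|$ and $\|(h-f)^{(m)}\|$ tend to $0$, uniformly over the compact sphere. After $m$ integrations by parts, the $k$th sine and cosine coefficients of $h-f$ are bounded by $\|(h-f)^{(m)}\|(2\pi k)^{-m}$. Therefore $h\in\mathcal F_{\lambda,\eta}$ for small $\delta$. ∎
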